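# THE ZHANG–HAGER LINE SEARCH WITH A TWO-SIDED SLOPE TEST: CONVERGENCE FOR ALL AVERAGING WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone line search of Zhang and Hager compares a trial value with a weighted average of earlier function values. Their proofs that the gradients tend to zero, and that convergence is R-linear, require the weights to stay away from one, which excludes the plain mean. We remove this restriction for twice continuously differentiable objectives and gradient-related directions, provided the line search also imposes the upper half of the strong Wolfe curvature condition. Suppose the objective is bounded below, its Hessian is bounded and uniformly continuous, and the stepsizes are capped. Then, for all weights in $[0,1]$, only finitely many steps increase the objective, the gradients are square summable, and a gradient of norm below $\epsilon$ is found in $O(\epsilon^{-2})$ iterations. With uncapped strong Wolfe steps, the iterates converge R-linearly for all weights if the level set is bounded and its stationary points are nondegenerate with distinct values. For strongly convex objectives, the convergence factor is independent of the weights, and the result tolerates errors in the function values. Examples show that the slope test, the uniform continuity, the cap, and the distinctness of the values cannot be omitted from the results that use them.

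**Key words.** nonmonotone line search, strong Wolfe conditions, global convergence, R-linear convergence, worst-case complexity

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction.

We study line search methods for the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable and bounded below. The iterates are $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)^{\mathsf T}$, and we assume that $g_k^{\mathsf T}d_k<0$. Statements about limits refer to runs that do not terminate.

Grippo, Lampariello, and Lucidi [7] let the objective rise by comparing a trial value with the largest of several recent values. Zhang and Hager [12] used instead an average $C_k$, controlled by weights $\eta_k\in[0,\eta_{\max}]$ with $\eta_{\max}\le1$. The choice $\eta_k\equiv0$ gives a monotone method. The choice $\eta_k\equiv1$, which they attribute to Dai, gives the mean of all previous values.

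For a Lipschitz continuous gradient and gradient-related directions, their main result [12, Theorem 2.2] states that $\liminf\|g_k\|=0$, and that $g_k\to0$ if $\eta_{\max}<1$. Their result for directions of growing length [12, Corollary 2.3] and their linear convergence theorem [12, Theorem 3.1] also require $\eta_{\max}<1$.

Later work has strengthened these theorems in several ways. Grapiglia and Sachs [5] proved an $O(\epsilon^{-2})$ complexity bound. De Marchi [4] treated composite problems without a global Lipschitz constant. Qian, Tao, Pan, and Qi [11], and Kanzow and Lehmann [9], proved convergence of the iterates under the Kurdyka–Łojasiewicz property. In these results the share of the newest value in $C_k$ is bounded away from zero, as it is when $\eta_{\max}<1$. The wider framework of [6] allows more nonmonotonicity and reaches a liminf conclusion.

The difficulty is that a step lowers $C_k$ by an amount of order $\|g_k\|^2/Q_{k+1}$, where $Q_k$ is the total weight in the average. For the plain mean, $Q_k=k+1$. This estimate then permits large gradients infinitely often, and it gives a complexity bound exponential in $\epsilon^{-2}$.

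We show that the restriction on the weights disappears for smooth objectives once the slope at the new point is also bounded from above. This bound is the upper half of the strong Wolfe curvature condition. The routine of Moré and Thuente [10], on which the experiments in [12] were based, is designed to enforce it. The algorithm is as follows.

**Nonmonotone Line Search Algorithm with a Two-Sided Slope Test.**

- **Initialization:** Choose $x_0$ and $0<\delta<\sigma<1<\rho$. Set $C_0=f_0$ and $Q_0=1$.
- **Line search update:** Stop if $g_k=0$. Otherwise choose $d_k$ and consider the conditions

$$f(x_k+\alpha d_k)\le C_k+\delta\alpha g_k^{\mathsf T}d_k,\tag{1.2}$$

$$\nabla f(x_k+\alpha d_k)d_k\ge\sigma g_k^{\mathsf T}d_k,\tag{1.3}$$

$$\nabla f(x_k+\alpha d_k)d_k\le-\sigma g_k^{\mathsf T}d_k.\tag{1.4}$$

  Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ obeys one of two rules.

  *Strong Wolfe rule:* $\alpha_k$ satisfies (1.2)–(1.4).

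  *Capped rule:* Given a cap $\mu_k>0$, the step $\alpha_k\le\mu_k$ satisfies (1.2) and (1.4). In addition, either $\alpha_k$ satisfies (1.3), or $\rho\alpha_k>\mu_k$, or $\rho\alpha_k$ violates one of (1.2) and (1.4).

- **Cost update:** Choose $\eta_k\in[0,\eta_{\max}]$ and set

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}.\tag{1.5}$$

The capped rule includes strong Wolfe steps that respect the cap. It also includes the Armijo rule of [12] with (1.4) as an additional acceptance test. Since $f_k\le C_k$ (Lemma 1.1), a strong Wolfe step always exists, and backtracking from $\mu_k$ always produces a capped step.

Our main result, Theorem 2.3, gives $g_k\to0$ for the capped rule with $\eta_{\max}=1$, assuming gradient-related directions and a bounded, uniformly continuous Hessian. We are not aware of an earlier result of this kind for the plain mean. The new theorems do not contain those of [12], which need less smoothness and no test (1.4). Section 4 shows that without such additional hypotheses the conclusion is false.

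Throughout the paper,

$$s_k=\alpha_kd_k,\qquad p_k=-g_k^{\mathsf T}s_k,\qquad z_k=C_k-f_{k+1},\qquad \Delta=f_0-\inf f.$$

Thus (1.2) reads $z_k\ge\delta p_k$. The following facts are essentially contained in [12].

**Lemma 1.1.** *We have $f_k\le C_k$ and $Q_k\le k+1$, and $Q_k\le1/(1-\eta_{\max})$ if $\eta_{\max}<1$. The sequence $C_k$ decreases to a limit $C_*$, and*

$$\sum_{k\ge0}\frac{z_k}{Q_{k+1}}\le\Delta,\qquad \sum_{i=0}^k(f_i-C_*)\ge0\quad\text{for every }k.\tag{1.6}$$

*Proof.* The bounds on $Q_k$ follow by induction. By (1.5),

$$C_{k+1}=C_k-z_k/Q_{k+1}.\tag{1.7}$$

Since $z_k>0$ and $Q_{k+1}\ge1$, we have $f_{k+1}\le C_{k+1}<C_k$. Summing (1.7) gives the first inequality in (1.6). The nonnegative numbers $S_k=Q_k(C_k-C_*)$ satisfy $S_0=f_0-C_*$ and

$$S_{k+1}=\eta_kS_k+f_{k+1}-C_*\le S_k+f_{k+1}-C_*,$$

which gives the second. ∎

Section 2 treats global convergence and complexity. Section 3 establishes linear convergence without a cap on the steps. Section 4 gives counterexamples and lower bounds.

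## 2. Global convergence.

Let $\hat\alpha_k=|g_k^{\mathsf T}d_k|/\|d_k\|^2$ and $\mathcal L=\{x:f(x)\le f_0\}$. All iterates lie in $\mathcal L$. Whenever the capped rule is used, we make the following assumption.

**Cap Assumption.** There are constants $b_1,b_2>0$ such that $b_1\hat\alpha_k\le\mu_k\le b_2\hat\alpha_k$ for all $k$.

**Smoothness Assumption.** The function $f$ is twice continuously differentiable, and its Hessian is uniformly continuous and bounded in norm by $L$ on a convex set $\Omega$. This set contains the iterates and, for the capped rule, the points $x_k+\mu_kd_k$.

We denote the modulus of continuity of the Hessian on $\Omega$ by $\omega$. If $\mathcal L$ is bounded, every $C^2$ function satisfies the smoothness assumption, since $\mu_k\|d_k\|\le b_2\|g_k\|$.

The first lemma bounds the steps from below, as in [12, Lemma 2.1]. It also converts (1.4) into a decrease of $f$. The idea of reading a decrease from the two end slopes underlies the approximate Wolfe conditions of Hager and Zhang [8]. Put $\delta_0=(1-\sigma)/4$.

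**Lemma 2.1.** *Under the smoothness assumption,*

$$p_k\ge\beta_0\frac{(g_k^{\mathsf T}d_k)^2}{\|d_k\|^2},\tag{2.1}$$

*where $\beta_0=(1-\sigma)/L$ for the strong Wolfe rule and $\beta_0=\rho^{-1}\min\{b_1,(1-\sigma)/L\}$ for the capped rule. Moreover,*

$$f_{k+1}\le f_k-2\delta_0p_k+\tfrac14\omega(\|s_k\|)\|s_k\|^2.\tag{2.2}$$

*In particular, if $\|s_k\|^2\le bp_k$ and $h>0$ satisfies $b\,\omega(\sqrt{bh})\le1-\sigma$, then*

$$p_k<h\quad\Longrightarrow\quad f_{k+1}\le f_k-\delta_0p_k.\tag{2.3}$$

*Proof.* Inequality (2.1) is equivalent to $\alpha_k\ge\beta_0\hat\alpha_k$. If (1.3) holds, Lipschitz continuity of the gradient gives $\alpha_k\ge(1-\sigma)\hat\alpha_k/L$. If $\rho\alpha_k>\mu_k$, then $\rho\alpha_k>b_1\hat\alpha_k$.

In the remaining cases, $x_k+\rho\alpha_kd_k\in\Omega$. A violation of (1.4) at this point gives $\rho\alpha_k>(1+\sigma)\hat\alpha_k/L$. A violation of (1.2), together with $f_k\le C_k$ and Taylor's theorem, gives $\rho\alpha_k>2(1-\delta)\hat\alpha_k/L$. Both bounds are at least $(1-\sigma)\hat\alpha_k/L$.

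Next let $\phi(t)=f(x_k+ts_k)$. Integration by parts gives

$$\phi(1)-\phi(0)=\frac{\phi'(0)+\phi'(1)}2+\int_0^1\left(\tfrac12-t\right)\left(\phi''(t)-\phi''(\tfrac12)\right)dt.$$

Here $\phi'(0)=-p_k$, and $\phi'(1)\le\sigma p_k$ by (1.4). The integral is at most $\omega(\|s_k\|)\|s_k\|^2/4$. This proves (2.2). Under the hypotheses for (2.3), the last term of (2.2) is at most $\delta_0p_k$. ∎

Property (2.3) says that a step which fails to lower $f$ sufficiently must land at least $\delta h$ below $C_k$. The next lemma exploits this by means of the merit function $\max\{f_k,C_k-\delta h\}$.

**Lemma 2.2.** *Let $h>0$, and suppose that (2.3) holds for all $k<N$, where $N\le\infty$. Let $I=\{k<N:z_k\ge\delta h\}$ and $J=\{k<N:z_k<\delta h\}$. Then $f_{k+1}\le f_k-\delta_0p_k$ for $k\in J$, and*

$$\sum_{k\in J}p_k\le\frac{\Delta}{\delta_0},\qquad \sum_{k\in I}\frac1{Q_{k+1}}\le\frac{\Delta}{\delta h}.\tag{2.4}$$

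*The set $I$ is finite, even if $N=\infty$.*

*Proof.* Define $V_k=\max\{f_k,\,C_k-\delta h\}$.

*Case 1: $k\in I$.* Both $f_{k+1}$ and $C_{k+1}-\delta h$ are at most $C_k-\delta h$. Hence

$$V_{k+1}\le C_k-\delta h\le V_k.\tag{2.5}$$

*Case 2: $k\in J$.* Here $p_k\le z_k/\delta<h$, so (2.3) applies. Also $f_{k+1}>C_k-\delta h>C_{k+1}-\delta h$. Hence

$$V_{k+1}=f_{k+1}\le f_k-\delta_0p_k\le V_k-\delta_0p_k.$$

Since $V_0=f_0$ and $V_k\ge\inf f$, the first bound in (2.4) follows. The second follows from (1.6).

Now let $N=\infty$. By Lemma 1.1, $\sum z_j/(j+2)<\infty$, so $\liminf z_j=0$. Since $f_{j+1}=C_j-z_j$, it follows that $\limsup f_j=C_*$. If $k\in I$, then (2.5) and the monotonicity of $V_j$ give

$$f_j\le V_j\le C_k-\delta h\quad\text{for all }j>k.$$

Thus $C_k-C_*\ge\delta h$. As $C_k\to C_*$, this can happen for only finitely many $k$. ∎

We use the same condition on the directions as [12].

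**Direction Assumption.** There are constants $c_1,c_2>0$ such that, for all $k$,

$$g_k^{\mathsf T}d_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|.\tag{2.6}$$

Under this assumption we put $c=c_1/c_2$ and $\beta=\beta_0c^2$. Then

$$p_k\ge c\|g_k\|\|s_k\|,\qquad p_k\ge\beta\|g_k\|^2.\tag{2.7}$$

Also $c_1/c_2^2\le\hat\alpha_k\le1/c_1$. Hence a constant cap $\mu_k=\mu$, as used in [12], satisfies the cap assumption.

**Theorem 2.3.** *Suppose that $f$ is bounded below, the capped rule is used, and the cap and smoothness assumptions hold. Then, for every choice of the weights $\eta_k\in[0,1]$,*

$$f_{k+1}\le f_k-\delta_0p_k\quad\text{for all sufficiently large }k,\tag{2.8}$$

*and*

$$\sum_{k=0}^\infty\frac{(g_k^{\mathsf T}d_k)^2}{\|d_k\|^2}<\infty.\tag{2.9}$$

*If the direction assumption also holds, then $\sum\|g_k\|^2<\infty$. In particular,*

$$\lim_{k\to\infty}\nabla f(x_k)=0,$$

*and every cluster point of the iterates is stationary.*

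*Proof.* Since $\alpha_k\le b_2\hat\alpha_k$, we have $\|s_k\|^2\le b_2p_k$. By uniform continuity of the Hessian, there is $h>0$ with

$$b_2\,\omega(\sqrt{b_2h})\le1-\sigma.\tag{2.10}$$

By Lemma 2.1, (2.3) holds for all $k$. Lemma 2.2 with $N=\infty$ now gives (2.8) and $\sum p_k<\infty$. The remaining claims follow from (2.1) and (2.7). ∎

Inequality (2.9) is Zoutendijk's condition, with no factor $1/Q_{k+1}$. Consequently, the growth condition of [3] and [12, Corollary 2.3] is also sufficient for all weights.

**Corollary 2.4.** *Assume the hypotheses of the first sentence of Theorem 2.3, and let $\eta_k\in[0,1]$ be arbitrary.*

(a) *If $g_k^{\mathsf T}d_k\le-c_1\|g_k\|^2$ and $\|d_k\|^2\le\tau_1+\tau_2k$ for constants $c_1,\tau_1>0$ and $\tau_2\ge0$, then $\liminf\|g_k\|=0$. If $\tau_2=0$, then $g_k\to0$.*

(b) *If $f$ is real analytic, $\mathcal L$ is bounded, and the direction assumption holds, then $x_k$ converges to a stationary point.*

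*Proof.* In (a), (2.9) gives $\sum\|g_k\|^4/(\tau_1+\tau_2k)<\infty$, and both claims follow.

For (b) we use [1, Theorem 3.2]. It applies to an analytic $f$ and a sequence such that $f_k-f_{k+1}\ge\kappa\|g_k\|\|s_k\|$ for some $\kappa>0$, with $f_{k+1}=f_k$ only if $x_{k+1}=x_k$. It states that either $\|x_k\|\to\infty$ or $x_k$ converges. By (2.7) and (2.8), a tail of our bounded sequence meets these conditions. The limit is stationary by Theorem 2.3. ∎

We next count iterations. If $\|g_k\|\ge\epsilon$ for $k<N$, the argument of [12] gives

$$\sum_{k<N}\frac1{Q_{k+1}}\le\frac{\Delta}{\delta\beta\epsilon^2}.\tag{2.11}$$

So $N=O(\epsilon^{-2}/(1-\eta_{\max}))$ when $\eta_{\max}<1$, while only an exponential bound results for the plain mean. The test (1.4) improves both bounds.

**Theorem 2.5.** *Suppose the smoothness and direction assumptions hold and $\|g_k\|\ge\epsilon>0$ for all $k<N$. For the capped rule, let $h$ satisfy (2.10). For the strong Wolfe rule, assume that $\omega(t)\le Mt$ with $M>0$, and let $h=((1-\sigma)c^3\epsilon^3/M)^{1/2}$. Put $N_0=\Delta/(\delta_0\beta\epsilon^2)$. Then*

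$$N\le N_0+\frac{\Delta}{(1-\eta_{\max})\delta h}\quad\text{if }\eta_{\max}<1,\tag{2.12}$$

*and, for all weights in $[0,1]$,*

$$N+2\le(N_0+2)\exp\left(\frac{\Delta}{\delta h}\right).\tag{2.13}$$

*Proof.* We first check (2.3) for $k<N$. For the capped rule this was done above. For the strong Wolfe rule, (2.7) gives $\|s_k\|\le p_k/(c\epsilon)$. If $p_k<h$, the last term of (2.2) is therefore at most $Mp_k^3/(4c^3\epsilon^3)\le\delta_0p_k$.

Apply Lemma 2.2, and let $m=|J|$. By (2.4) and (2.7), $m\le N_0$. If $\eta_{\max}<1$, then $(1-\eta_{\max})|I|\le\Delta/(\delta h)$, which proves (2.12). In general, $I$ consists of $N-m$ indices below $N$, so

$$\frac{\Delta}{\delta h}\ge\sum_{k\in I}\frac1{k+2}\ge\sum_{k=m}^{N-1}\frac1{k+2}\ge\log\frac{N+2}{m+2}.$$

This proves (2.13). ∎

**Remark.** For the capped rule, $h$ is independent of $\epsilon$. The bound (2.12) is then $O(\epsilon^{-2}+(1-\eta_{\max})^{-1})$, so the cost of the memory is additive. The bound (2.13) is $O(\epsilon^{-2})$ for the plain mean, although its constant can be large. For the strong Wolfe rule, (2.12) is $O(\epsilon^{-2}+\epsilon^{-3/2}(1-\eta_{\max})^{-1})$. Section 4 shows that the exponent $3/2$ cannot be lowered.

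## 3. Linear convergence.

Without a cap, a point with a small gradient can be followed by a long step, and (2.3) may fail. We show that this does no harm for a generic objective. Call a stationary point *nondegenerate* if the Hessian there is nonsingular.

**Theorem 3.1.** *Suppose that $f$ is twice continuously differentiable, $\mathcal L$ is bounded, and the stationary points in $\mathcal L$ are nondegenerate and have distinct function values. Suppose the strong Wolfe rule is used and the direction assumption holds. Then, for every choice of the weights $\eta_k\in[0,1]$, the iterates converge R-linearly to a stationary point.*

*Proof.* The smoothness assumption holds with $\Omega$ equal to the convex hull of $\mathcal L$. Write $e_k=f_k-C_*$ and $r_k=C_k-C_*$. Then $e_k\le r_k$, the sequence $r_k$ decreases to zero, and (2.7) gives

$$r_k-e_{k+1}=z_k\ge\delta\beta\|g_k\|^2.\tag{3.1}$$

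By Lemma 1.1, $\sum_{k\ge1}(z_{k-1}+z_k)/(k+2)<\infty$. Along some subsequence, therefore, $z_{k-1}+z_k\to0$, and hence $e_k\to0$ and $g_k\to0$. It follows that $\mathcal L$ contains a stationary point $x^*$ with $f(x^*)=C_*$. By hypothesis it is the only one with this value.

*Step 1: a local descent inequality.* Put $\lambda=\delta_0\beta/2$. By nondegeneracy, there are $\gamma>2\lambda$ and an open ball $U$ of radius $t$ about $x^*$ on which

$$\|x-x^*\|\le\gamma\|\nabla f(x)\|,\qquad |f(x)-C_*|\le\gamma\|\nabla f(x)\|^2.\tag{3.2}$$

Shrink $U$ so that $\gamma^2\omega(2t)\le2\lambda$. If $x_k,x_{k+1}\in U$, then $\|s_k\|\le\gamma(\|g_k\|+\|g_{k+1}\|)$. By (2.2) and (2.7),

$$e_{k+1}\le e_k-4\lambda\|g_k\|^2+\lambda(\|g_k\|^2+\|g_{k+1}\|^2).$$

In terms of $W_k=e_k-\lambda\|g_k\|^2$, this is

$$W_{k+1}\le W_k-2\lambda\|g_k\|^2.\tag{3.3}$$

*Step 2: the contribution of a stay in $U$.* We claim that if $x_i,\dots,x_j\in U$, then

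$$\sum_{k=i}^je_k\le\Gamma r_i,\qquad \Gamma=2+\frac{\gamma}{2\lambda}\left(1+\frac{\gamma+\lambda}{\delta\beta}\right).\tag{3.4}$$

Each term is at most $r_i$. Let $l$ be the last index in $[i,j]$ with $e_l>0$. If there is no such index, or if $l\le i+1$, the claim is clear.

Otherwise, (3.1) gives $\|g_{l-1}\|^2\le r_i/(\delta\beta)$. By (3.2), $W_{l-1}\ge-(\gamma+\lambda)r_i/(\delta\beta)$, while $W_i\le r_i$. Using (3.2) and (3.3), we obtain

$$\sum_{k=i}^{l-2}e_k\le\gamma\sum_{k=i}^{l-2}\|g_k\|^2\le\frac{\gamma}{2\lambda}(W_i-W_{l-1})\le(\Gamma-2)r_i.$$

The terms $e_{l-1}$ and $e_l$ add at most $2r_i$, and the later terms are nonpositive. This proves (3.4).

*Step 3: the iterates eventually remain in $U$.* The compact set $\mathcal L\setminus U$ contains no stationary point with value $C_*$. Hence there is $\zeta>0$ such that each $x\in\mathcal L\setminus U$ satisfies

$$|f(x)-C_*|>\zeta\qquad\text{or}\qquad\delta\beta\|\nabla f(x)\|^2>2\zeta.$$

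Choose $k_1$ with $(\Gamma+1)r_{k_1}\le\zeta/2$. Call an index $k\ge k_1$ *low* if $e_k<-\zeta$. If $k\ge k_1$ and $x_k\notin U$, then $k$ is low in the first alternative, and $k+1$ is low in the second, by (3.1).

Let $i<j$ be consecutive low indices. Then $x_k\in U$ for $i<k<j-1$, so (3.4) gives

$$\sum_{k=i+1}^je_k\le\Gamma r_{k_1}+r_{k_1}-\zeta\le-\zeta/2.$$

If there were infinitely many low indices, the partial sums of $\sum e_k$ would be unbounded below, contrary to (1.6). Thus $x_k\in U$ for all large $k$.

*Step 4: the rate.* Now (3.3) holds for all large $k$, and $W_k$ is bounded below. Hence $g_k\to0$, and (3.2) gives $x_k\to x^*$ and $W_k\to0$. Since $W_k$ is eventually decreasing, it is eventually nonnegative. Also $W_k\le\gamma\|g_k\|^2$. For large $k$, (3.2) and (3.3) therefore give

$$W_{k+1}\le(1-2\lambda/\gamma)W_k,\qquad \|x_k-x^*\|^2\le\gamma^2W_k/(2\lambda).$$

This is R-linear convergence. ∎

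**Remark.** The condition on the stationary points is generic. For any $C^2$ function $f$, it holds for $f(x)-v^{\mathsf T}x$ for almost every $v\in\mathbb R^n$. Nondegeneracy follows from Sard's theorem applied to $\nabla f$. For two disjoint local branches $x(v)$ and $\tilde x(v)$ of stationary points, the difference of the function values has gradient $\tilde x(v)-x(v)\ne0$, so it vanishes only on a null set. Countably many pairs of branches account for all cases.

For strongly convex functions we can give an explicit factor and allow errors in the function values. This is motivated by the experiments in [12], where rounding errors stopped the monotone search on problems that the averaged search solved.

Suppose each computed function value differs from the true one by at most $\xi\ge0$, while gradients are exact. The computed values are used in $C_0$, in (1.2), and in (1.5), and the value accepted in (1.2) is the one that enters (1.5). The algorithm does not know $\xi$.

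**Theorem 3.2.** *Suppose that $f$ is twice continuously differentiable, $\nabla^2f\succeq\nu I$ with $\nu>0$, the strong Wolfe rule is used, and the direction assumption holds. Let $x^*$ be the minimizer, put $e_k=f_k-f(x^*)$, and assume $2\xi\le e_0$. Let $L$ bound the Hessian on $\Omega=\{x:f(x)-f(x^*)\le2e_0\}$, and define*

$$\beta=\frac{(1-\sigma)c^2}{L},\qquad \theta=1-\frac{(1-\sigma)^2c^2\nu}{2L},\qquad \Lambda=2+\frac1{(\sigma-\delta)\nu\beta}.$$

(a) *There is $k_0$, independent of $\xi$ and of the weights $\eta_k\in[0,1]$, such that every iterate produced satisfies*

$$e_k\le2e_0\,\theta^{k-k_0}.\tag{3.5}$$

(b) *If $g_k\ne0$, an acceptable step exists at iteration $k$, whatever the errors, provided that*

$$\frac{\eta_0\cdots\eta_{k-1}}{Q_k}\,e_0\ge\Lambda\xi.\tag{3.6}$$

*Proof.* Identity (1.7) holds for the computed values. Hence $f_k-\xi\le C_k\le C_0\le f_0+\xi$, and the iterates lie in the compact convex set $\Omega$. For the strong Wolfe rule, Lemma 2.1 uses only (1.3) and (1.4), so it remains valid. Strong convexity gives $\|g_k\|^2\ge2\nu e_k$, and therefore

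$$p_k\ge2\nu\beta e_k.\tag{3.7}$$

By (1.4), $\nu\|s_k\|^2\le(g_{k+1}-g_k)^{\mathsf T}s_k\le2p_k$. Thus (2.3) holds with an $h>0$ determined by $b=2/\nu$. The same inequality and $p_k\le\|g_k\|\|s_k\|$ give

$$p_k\le\frac2\nu\|g_k\|^2\le\frac{2L^2}{\nu}\|x_k-x^*\|^2\le\frac{4L^2}{\nu^2}e_k.$$

Put $e_*=\nu^2h/(4L^2)$. If $e_k<e_*$, then $p_k<h$, and (2.3) and (3.7) yield

$$e_{k+1}\le(1-2\delta_0\nu\beta)e_k=\theta e_k.$$

Once this contraction begins, it continues at every later step.

Suppose that $x_m$ is produced and $e_k\ge e_*$ for all $k<m$. By (1.7) and (3.7),

$$2\delta\nu\beta e_*\sum_{k<m}\frac1{k+2}\le C_0-C_m\le e_0+2\xi\le2e_0.$$

Let $k_0$ be the largest $m$ for which the leftmost expression is at most $2e_0$. Then either the run ends by index $k_0$, or the contraction begins by that index. Since $e_k\le2e_0$ always, (3.5) follows.

For (b), choose $\alpha>0$ with $\nabla f(x_k+\alpha d_k)d_k=\sigma g_k^{\mathsf T}d_k$, and put $p=-\alpha g_k^{\mathsf T}d_k$. This step satisfies (1.3) and (1.4). Convexity gives $f(x_k+\alpha d_k)\le f_k-\sigma p$. In particular the new point lies in $\Omega$, and $p\ge2\nu\beta e_k$ as in (3.7). The computed value passes (1.2) if

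$$f_k+\xi-(\sigma-\delta)p\le C_k.\tag{3.8}$$

*Case 1: $(\sigma-\delta)\nu\beta e_k\ge\xi$.* Then $(\sigma-\delta)p\ge2\xi$, and (3.8) follows from $C_k\ge f_k-\xi$.

*Case 2: $(\sigma-\delta)\nu\beta e_k<\xi$.* Then $e_k<(\Lambda-2)\xi$. As in the proof of [12, Theorem 3.2], we bound $C_k$ from below using the weights in the average. The first computed value has weight $\eta_0\cdots\eta_{k-1}/Q_k$. By (3.6),

$$C_k\ge f(x^*)+\Lambda\xi-\xi>f_k+\xi,$$

and (3.8) again holds. ∎

For $\xi=0$, Theorem 3.2 gives R-linear convergence without the hypotheses $\eta_{\max}<1$ and $\alpha_k\le\mu$ of [12, Theorem 3.1]. The factor $\theta$ depends on neither the weights nor $\delta$.

For $\xi>0$, the theorem shows a benefit of long memory. With the plain mean, (3.6) holds as long as $k+1\le e_0/(\Lambda\xi)$. The method can therefore be continued until $e_k=O(\theta^{e_0/(\Lambda\xi)})$, which is exponentially small in $1/\xi$. The monotone search can break down as soon as $e_k\le2\xi$: this happens if the error at $x_k$ is $-\xi$ and all later errors are $+\xi$.

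## 4. Examples and lower bounds.

The first two examples are built by interpolating prescribed data along the iterates, a technique used for complexity lower bounds in [2].

Let $a_k\in(0,1]$ satisfy $1/2\le a_{k+1}/a_k\le2$ and $\sum a_k=\infty$. Put $t_0=0$ and $t_{k+1}=t_k+a_k$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Given numbers $F_k$, define

$$F(t)=F_0+\sum_{k\ge0}(F_{k+1}-F_k)\,\chi\!\left(\frac{t-t_k}{a_k}\right).\tag{4.1}$$

Then $F$ is smooth, $F(t_k)=F_k$, $F'(t_k)=0$, and $F\ge\inf F_k$. For $i\ge1$, its $i$th derivative is bounded by a constant multiple of $\sup_k|F_{k+1}-F_k|/a_k^i$.

Given weights $\eta_k$ and numbers $z_k>0$, define $f_0=C_0=0$, $f_{k+1}=C_k-z_k$, and $C_{k+1}$ by (1.7). Then $f_1-f_0=-z_0$, and

$$f_{k+1}-f_k=(1-1/Q_k)z_{k-1}-z_k,\qquad k\ge1.\tag{4.2}$$

We will use the particular sequence

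$$a_k=\frac1{1+\min_{i\ge0}|k-i^2|},\tag{4.3}$$

where $i$ runs over the nonnegative integers. It equals 1 infinitely often, and it satisfies $a_k\ge1/(k+1)$ and $|a_{k+1}-a_k|\le a_ka_{k+1}$. The sum of $a_k^2$ between consecutive squares is less than 4. Hence $\sum a_k^2/(k+2)<\infty$.

**Example 4.1 (the roles of uniform continuity and of the cap).** Let $j\in\{1,2\}$ and $z_k=\delta a_k^{j+1}$, and assume $\sum z_k/Q_{k+1}<\infty$. Take $F_k=f_k$ in (4.1). Let $v_k\in\mathbb R^2$ alternate between the two coordinate vectors, and set $x_0=0$ and $x_{k+1}=x_k+a_kv_k$. The coordinates of $x_k$ then sum to $t_k$.

Let $\psi:\mathbb R^2\to[0,1]$ be smooth, equal to 1 near the origin, and supported in the disk of radius $1/8$. Define

$$f(x)=F(x^{(1)}+x^{(2)})-\sum_{k\ge0}a_k^j\,\psi\!\left(\frac{x-x_k}{a_k}\right)v_k^{\mathsf T}(x-x_k).$$

The supports in the sum are disjoint, because $\sqrt2(a_k+a_{k+1})/8<a_k$, and they are locally finite. By (4.2), $|f_{k+1}-f_k|\le8a_k^{j+1}$. Thus $f$ is smooth, its derivatives of orders 1 through $j+1$ have absolute bounds, and

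$$\Delta\le\delta\sum_k\frac{a_k^{j+1}}{Q_{k+1}}+2\sup_ka_k^{j+1}.\tag{4.4}$$

We have $f(x_k)=f_k$ and $g_k=-a_k^jv_k$. So the $x_k$ are steepest descent iterates with $\alpha_k=a_k^{1-j}$. Condition (1.2) holds with equality, and $g_{k+1}^{\mathsf T}s_k=0$. These are therefore strong Wolfe steps.

Now take $\eta_k\equiv1$ and the sequence (4.3). Then $\|g_k\|=1$ infinitely often.

- For $j=1$, the Hessian is bounded and the capped rule holds with $\mu_k=1$. Uniform continuity of the Hessian therefore cannot be omitted from Theorem 2.3.
- For $j=2$, the Hessian is bounded and Lipschitz continuous. The cap therefore cannot be omitted either.

The same construction gives lower complexity bounds. Let $\epsilon\le1$. Take $a_k=\epsilon^{1/j}$ for $k<N$ and $a_k=\epsilon^{1/j}/(k-N+1)$ for $k\ge N$. Then $\|g_k\|=\epsilon$ for $k<N$, and (4.4) gives

$$\Delta\le\epsilon^{1+1/j}\left(4+\delta\sum_{k<N}\frac1{Q_{k+1}}\right).$$

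For a constant weight $\eta$, the last sum is at most $(1-\eta)N+\log(N+1)$. We can thus keep $\Delta\le1$ with $N$ of order $\epsilon^{-1-1/j}/(1-\eta)$ as $\epsilon\to0$, whenever $1/(1-\eta)$ grows at most polynomially in $1/\epsilon$. For $\eta=1$, we can take $N$ exponential in $\epsilon^{-1-1/j}$.

The case $j=1$ shows that (2.11) has the right order under the hypotheses of [12]. The case $j=2$ shows that the exponent $3/2$ in Theorem 2.5 is sharp for the strong Wolfe rule.

**Example 4.2 (the role of the slope test).** Let $\eta_k\equiv1$, let $a_k$ be given by (4.3), and put $z_k=\delta a_k(a_k+a_{k+1})$. Take $F_k=f_k-a_k^2/2$ in (4.1), and define

$$f(u,v)=\tfrac12u^2+F(v),\qquad x_k=((-1)^ka_k,\ t_k).$$

The quantities $z_{k-1}-z_k$, $z_{k-1}/(k+1)$, and $a_{k+1}^2-a_k^2$ are all $O(a_k^3)$. By (4.2), $F_{k+1}-F_k=O(a_k^3)$. Hence the Hessian of $f$ is bounded and Lipschitz continuous. Since $\sum z_k/(k+2)<\infty$, the function $f$ is bounded below.

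Set $d_k=x_{k+1}-x_k$ and $\alpha_k=1$. Then $g_k=((-1)^ka_k,0)$ and $p_k=a_k(a_k+a_{k+1})$. The direction assumption holds with $c_1=1$ and $c_2=4$. Condition (1.2) holds with equality, and (1.3) holds because $g_{k+1}^{\mathsf T}s_k>0$.

The run thus obeys both the Wolfe rule of [12] and its Armijo rule with cap 1. Yet $\|g_k\|=1$ infinitely often. Hence (1.4) cannot be omitted from Theorem 2.3.

**Example 4.3 (the role of distinct stationary values).** Let $\eta_k\equiv1$ and $\delta<1/2$. Take $f(u,v)=q(u)+v^2/2$, where $q$ is smooth and

$$q(u)=\begin{cases}(u-10)^2/2,&u\le12,\\ (u-20)^2/2,&|u-20|\le2,\\ (u-30)^2/2-1,&u\ge28.\end{cases}$$

In each of the two remaining intervals, let $q$ have a single stationary point, a nondegenerate maximum, and let the two maxima have different heights. Then $f$ has bounded level sets and only nondegenerate stationary points. Its local minimizers are $y_i=(10i,0)$ for $i=1,2,3$. Only $y_1$ and $y_2$ share a stationary value. Within distance 2 of $y_i$, the gradient is $x-y_i$.

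We construct iterates with $x_{2j}$ at distance $R_j\le1$ from a center $m_j\in\{y_1,y_2,y_3\}$. Start with $m_0=y_1$ and $R_0=1$. Write $T_k=f_0+\dots+f_k=(k+1)C_k$. Given $x_{2j}$, proceed as follows.

1. If $m_j\ne y_3$ and $T_{2j}\ge2$, set $m_{j+1}=y_3$. Otherwise choose $m_{j+1}\in\{y_1,y_2\}$ different from $m_j$.
2. Set $x_{2j+1}=m_j-\kappa w$, where $w$ is the unit vector from $m_j$ toward $m_{j+1}$ and $\kappa>0$ is small.
3. Set $R_{j+1}=1$ if $m_{j+1}=y_3$, and $R_{j+1}^2=C_{2j+1}/2$ otherwise. Place $x_{2j+2}$ at distance $R_{j+1}$ from $m_{j+1}$, on the circle with diameter $[x_{2j+1},m_{j+1}]$.

Take $d_k=\|g_k\|s_k/\|s_k\|$. The function values are nonnegative except during a visit to $y_3$. Such a visit starts with $T_k\ge2$ and lowers $T_k$ by at most $3/2$. Hence $T_k\ge1/2$ throughout.

Consider step $2j$ as $\kappa\to0$. We have $s_{2j}\to-g_{2j}$, $g_{2j+1}\to0$, and $f_{2j+1}\to f(m_j)$. So (1.3) and (1.4) hold for small $\kappa$. Condition (1.2) also holds for small $\kappa$, because

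$$f(m_j)+\delta R_j^2<C_{2j}.$$

For $j=0$, this inequality is $\delta<1/2$. For $m_j=y_3$, its left side is negative. In the other cases it follows from $R_j^2=C_{2j-1}/2$ and $C_{2j}\ge2C_{2j-1}/3$.

In step $2j+1$, the choice of the circle makes $g_{2j+2}$ orthogonal to $s_{2j+1}$. The angle between $s_{2j+1}$ and $-g_{2j+1}$ is acute, with sine at most $1/10$. As $\kappa\to0$ we have $p_{2j+1}\to0$, whereas

$$z_{2j+1}\ge\tfrac34C_{2j+1}\ge\frac{3}{16(j+1)}.$$

Thus, for sufficiently small $\kappa$, both steps obey the strong Wolfe rule and satisfy (2.6) with $c_1=1/2$ and $c_2=1$. In particular $C_{2j+1}\le C_0=1/2$, so $R_{j+1}\le1$ as required.

Whenever $j\ge1$ and $m_j\ne y_3$,

$$T_{2j+1}\ge T_{2j-1}+\tfrac14C_{2j-1}=\left(1+\frac1{8j}\right)T_{2j-1}.$$

The product of these factors diverges, so $y_3$ is visited infinitely often. At each visit, $\|g_{2j}\|=1$. A single repeated stationary value can therefore invalidate the conclusion of Theorem 3.1.

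## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[3] Y. H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl., 112 (2002), pp. 315–330.

[4] A. De Marchi, *Proximal gradient methods beyond monotony*, arXiv:2211.04827.

[5] G. N. Grapiglia and E. W. Sachs, *On the worst-case evaluation complexity of non-monotone line search algorithms*, Comput. Optim. Appl., 68 (2017), pp. 555–577.

[6] G. N. Grapiglia and E. W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, arXiv:1911.06072.

[7] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

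[8] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., 16 (2005), pp. 170–192.

[9] C. Kanzow and L. Lehmann, *Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption*, arXiv:2411.12376.

[10] J. J. Moré and D. J. Thuente, *Line search algorithms with guaranteed sufficient decrease*, ACM Trans. Math. Software, 20 (1994), pp. 286–307.

[11] Y. Qian, T. Tao, S. Pan, and H. Qi, *Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems*, SIAM J. Optim., 35 (2025), pp. 1089–1109.

[12] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., 14 (2004), pp. 1043–1056.
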